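# The Communication Cost of Functionally Private Multi-Party Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract:** An approximation protocol is *functionally private* if a party learns nothing beyond its own input and the exact value of the statistic. We study how the communication of a party that holds an input and receives the output depends on the tolerated distinguishing advantage $\delta$.

We first consider statistical security and any statistic that the other parties can increase by padding. We show that a private protocol with error $E$, however interactive, yields a one-message sketch with error $O(\delta E)$ and the same length up to logarithmic terms. The converse holds given a trusted helper. Counting up to $n$ distinct elements within 5% therefore costs $\Omega(\min\{n,\delta^{-2}\})$ bits, even with an honest majority and preprocessing.

We then allow arbitrary cryptography. Consider a fixed, homogeneous, locally Lipschitz aggregate of several distinct counts of order $n$, rounded to an integer. If its Hölder smoothness is $s$ and $\delta=n^{-a}$ with $0<a<1$, the optimal communication exponent is $\min\{1,2a/s\}$. The lower bound is unconditional and holds for infinitely many $n$ once the counts range over a wide enough constant ratio. The upper bound is semi-honest and assumes fully homomorphic encryption and oblivious transfer. For the larger of two counts, negligible leakage requires linear communication under any assumption.

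**Keywords:** private approximation, sketching algorithms, secure computation, communication complexity

## 1 Introduction

Sketches let organizations compute on data too large to feed into a secure multi-party computation (MPC). Choi, Dachman-Soled, Kulkarni and Yerukhimovich [6] showed how to do this with differential privacy (DP). Each party sketches its data under a public hash, and a small MPC merges the sketches and adds noise. They noted that the natural way to hide the hash takes linear communication, and they set aside the older privacy goal of Feigenbaum et al. [11]:

> *Several organizations want to approximate a statistic of their joint data. None of them should learn anything that does not follow from its own data and the exact value of the statistic.*

This paper asks what that goal costs. For example, suppose that Tor relays record their users on two days and want to publish the average or the peak of the two unique-user counts. DP protects each user, but it permits the output to reveal how far apart the two days were. Functional privacy forbids this.

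**Why approximation leaks.** The error of a sketch depends on the data. Noise $1/\delta$ times larger than the error hides it up to advantage $\delta$. For distinct counting this calls for a sketch of size about $\delta^{-2}$, which saves nothing when $\delta$ is negligible. The polylogarithmic protocols of [17, 25] avoid this cost by sampling through private information retrieval. Two questions remain. Can an honest majority replace the cryptography? And for which statistics does cryptography help?

**Our approach.** For the first question, we observe that a party can generate its view by itself, and that the others can compute the likelihood of that view under every padding of their data. Aligning these likelihoods removes the noise. For the second, we show that the acceptance probability of a short protocol is a smooth function of the counts. Privacy makes this function nearly constant on the level sets of the statistic, so those level sets must be smooth too.

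### 1.1 Our Contribution

All lower bounds concern one party that holds an input and learns the output. They use privacy against that party only.

**Statistical privacy forces a sketch.** For every paddable statistic and small $\delta$, private approximation with error $E$ and leakage $\delta$ yields a one-way sketch with error $O(\delta E)$, at logarithmic overhead (Theorem 4.2). Conversely, a trusted helper can turn such a sketch into a private protocol by adding noise. At negligible leakage and polynomial range, the sketch is exact. It also follows that every statistically secure emulation of an accurate secret-hash LogLog needs linear communication.

**A sketchable statistic for which cryptography does not help.** Approximating the peak of two distinct counts within a factor of two costs
$$\Omega\big(\min\{n,\ (\delta\log(1/\delta))^{-2}\}\big)$$
bits under any assumption (Theorem 5.2). Adding noise to a sketch is thus optimal up to logarithmic factors. Under DP, the same statistic has polylogarithmic cost, by post-processing two runs of the protocol of [6].

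**Smoothness determines the cost.** Theorem 6.1 finds the communication exponent of every fixed aggregate (Definition 3.2) of counts of order $n$, for leakage $n^{-a}$ with $0<a<1$.

| Aggregate | Statistical security | Computational security |
|---|---|---|
| Arithmetic or geometric mean | $\min\{1,2a\}$ | $0$ |
| Smoothness $s$ | $\min\{1,2a\}$ | $\min\{1,2a/s\}$ |
| Maximum or minimum | $\min\{1,2a\}$ | $\min\{1,2a\}$ |

The table is for small constant relative error and counts ranging over a sufficiently large constant ratio. In the last column, the upper bounds assume fully homomorphic encryption (FHE) and oblivious transfer (OT), and the general lower bound holds for infinitely many $n$.

### 1.2 Organization

Section 2 reviews related work and Section 3 fixes the model. Section 4 treats statistical security. Section 5 proves the bound for the peak, and Section 6 treats general aggregates. Section 7 concludes. Two longer proofs are in the appendices.

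## 2 Background and Related Work

### 2.1 Private Approximation

**Protocols.** Feigenbaum et al. [11] defined functional privacy and approximated Hamming distance with $\tilde O(\sqrt n)$ communication. Indyk and Woodruff [17] achieved polylogarithmic communication for Euclidean distance. Woodruff [25] gave a general transformation for sums $\sum_j g(x_j,y_j)$ with $g\ge0$. Theorem 5.2 shows that no such transformation extends to the maximum of two sums. The compiler of Naor and Nissim [19] preserves communication, but it also preserves the output and whatever the output leaks.

Our protocol borrows the idea of releasing coins whose bias depends only on the statistic [17, 18]. Its bias correction by Taylor expansion is classical. Holtz, Nazarov and Peres [16] related Hölder smoothness to the rate at which one coin simulates another. Our lower bound gives a relation of this kind for arbitrary communication protocols.

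**Hardness.** Halevi et al. [14] and Beimel et al. [3] proved conditional bounds on the *running time* of private approximations. Our use of padding descends from the sliding-window argument of [14]. Artificial communication separations are easy to obtain by adding a hard bit to an easy number. We know of no earlier tight trade-off between communication and leakage.

**Differentially private sketches.** The secret-hash result of [6] was extended in [9, 22]. Sketches that can themselves be published are studied in [15]. These works protect individual records, a guarantee incomparable with functional privacy.

### 2.2 Communication Lower Bounds

For exact computation, statistical privacy can force a party to communicate its whole input. This is known for private information retrieval [7] and for MPC with preprocessing [8]. Theorem 4.2 shares their starting point, but must recover an accurate value from a protocol that produces only a coarse one.

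We use the $\Omega(m)$ bound for deciding whether two $m$-bit strings have distance at least $m/2+\sqrt m$ or at most $m/2-\sqrt m$ [5, 24]. Lemma 5.1 is a version of the Fourier decay bound of Rao and Yehudayoff [20]. We use their observation about phases and give a short proof by tensorization. Razborov's polynomial method [21] gives smoothness at relative scale about $1/c$ for a $c$-bit protocol. The tight exponent needs scale $1/\sqrt c$.

## 3 Definitions and Preliminaries

**Protocols.** Party $P_1$ holds $x$ and outputs an estimate of an integer statistic $f(x,y)$. Here $y$ comprises the inputs of all other parties. For lower bounds we merge those parties and any trusted helper into one party $P_2$. The *cost* is the worst-case number of bits that $P_1$ sends or receives. Accuracy guarantees hold with probability at least $2/3$ on every valid input.

Let $\rho$, with finite distribution $\pi$, be all the randomness that $P_1$ sees. It includes private coins, public hash functions and a share of any input-independent correlated randomness. The view of $P_1$ is $V=(\rho,\tau)$, where $\tau$ is its transcript. Multiplying the conditional probabilities of the messages gives
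$$\Pr[V=(\rho,\tau)]=\pi(\rho)\cdot\mathbf 1[\tau\text{ is consistent with }x,\rho]\cdot B(\rho,\tau,y)\tag{1}$$
for a function $B$ that does not depend on $x$.

**Definition 3.1.** *Consider all valid inputs $(x,y)$ and $(x,y')$ with $f(x,y)=f(x,y')$. A protocol has* view leakage $\delta$ *if the two views of $P_1$ are always within total variation distance $\delta$. It has* output leakage $\delta$ *if, for every $T$, the two probabilities of the event $\mathrm{out}\ge T$ always differ by at most $\delta$.*

A statistical simulator with error $\delta/2$ gives view leakage $\delta$. Comparing the output with a threshold is efficient, so every computationally private protocol in the sense of [11] has negligible output leakage.

A *sketch* for $f$ is a public-coin protocol in which $P_1$ sends one message and $P_2$ outputs an estimate. It need not be private.

**Aggregates of counts.** Fix a number $k$ of days. For each day, each party holds a subset of a universe whose size is at least $2n$ and polynomial in $n$. Let $u_j$ be the size of the union for day $j$. An input is *$R$-balanced* if $u\in[n/R,n]^k$.

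**Definition 3.2.** *An* aggregate *is a locally Lipschitz function $F:(0,\infty)^k\to(0,\infty)$ with $F(tu)=tF(u)$ for $t>0$ and $F(1,\dots,1)=1$. Its statistic is $f=\lfloor F(u)\rfloor$. Its* smoothness *$s\in[1,\infty]$ is the supremum of the nonintegers $\sigma$ for which $F$ is locally in the Hölder class $C^\sigma$.*

We round because an exact real value could encode all of $u$. Power means have $s=\infty$, and the maximum of two counts has $s=1$. If $p\ge1$ is not an even integer, then $(u_1+u_2)/2+|u_1-u_2|^p/(u_1+u_2)^{p-1}$ has $s=p$.

We use two standard facts. Norms are taken with respect to uniform probability measures, and $\Delta_v^\ell$ is the $\ell$-th forward difference with step $v$.

**Fact 3.3** ([2, 4]). *For $1\le q\le2$, the two-point function with values $1\pm t$ has $q$-norm at least $\sqrt{1+(q-1)t^2}$. For $q\le p$, every linear operator $A$ on complex functions on a finite set satisfies $\|A^{\otimes m}\|_{q\to p}\le\|A\|_{q\to p}^m$.*

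**Fact 3.4** ([23]). *Let $F$ be continuous near a closed cube $K$, and let $0<\sigma<\sigma'<\ell$. If $|\Delta_v^\ell F(z)|=O(|v|^{\sigma'})$ as $v\to0$, uniformly in $z\in K$, then $F$ is locally $C^\sigma$ in the interior of $K$.*

## 4 Statistical Privacy Forces a Sketch

**Definition 4.1.** *Let $f$ take values in $\{0,\dots,M\}$ on a set of* base inputs. *We call $f$* paddable *if, for every base input $(x,y)$ and integer $0\le j\le15M$, there is a valid input $(x,y^{+j})$ with $f(x,y^{+j})=f(x,y)+j$, where $y^{+j}$ depends only on $y$ and $j$.*

Distinct counts, Hamming distances, frequency moments and matching sizes can all be padded with fresh items.

**Theorem 4.2.** *There is a constant $\delta_0>0$ such that the following holds. Let $f$ be paddable, $1\le E\le M$ an integer, $0<\delta\le\delta_0$ and $\ell=2+\log_2(M/E)$.*

1. *A protocol with cost $c$, additive error $E$ and view leakage $\delta$ yields a sketch for the base inputs with error $O(\delta E)$ and length $O((c+\log(1/\delta))\,\ell\log\ell)$.*
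2. *A sketch of length $c$ and error $\delta E$ yields a protocol with a trusted helper, on the same base or padded inputs, with cost $O(c\log(1/\delta)+\log M)$, error $2E$ and view leakage $3\delta$.*

When $\delta E$ is below a small constant, the sketch in part 1 computes $f$ exactly. The main step is a single message that sharpens a rough estimate.

**Lemma 4.3.** *Under the hypothesis of part 1, $P_1$ can send one message of $O(c+\log(1/\delta))$ bits with the following property. With probability at least $2/3$, $P_2$ can turn any hint $t_0$ with $|t_0-f|\le E$ into an estimate with error $O(\delta E)$.*

*Proof.* Taking the median of a constant number of runs reduces the failure probability to $1/500$. This multiplies $c$ and $\delta$ by a constant, which we absorb.

Fix a base input and write $f=f(x,y)$. Define the tent function
$$\omega(z)=\max\{0,\min\{z-M,\ M+14E-z\}\},\qquad \sum_{z\in\mathbb Z}\omega(z)=49E^2.$$
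For each integer $z\in[M,M+14E]$, let $y_z$ be the first input for which $(x,y_z)$ is valid and has statistic $z$. It exists by padding, and it depends only on $x$ and $z$. Let $S_z$ be the distribution of the view on $(x,y_z)$. Let $U_j$ be its distribution on $(x,y^{+j})$, with $U_j=0$ for $j\notin[0,15M]$. The procedure is in Figure 1.

> **Public coins:** $\rho\sim\pi$.
>
> 1. $P_1$ picks $z$ uniformly from $I=\{M+2E+1,\dots,M+3E\}$. It runs both sides of the protocol on $(x,y_z)$, conditioned on $\rho$, and obtains $V=(\rho,\tau)$.
> 2. $P_1$ sends $\tau$ and a rounding $\tilde Y$ of $Y=\sum_z\omega(z)S_z(V)$.
> 3. $P_2$ computes $Z(t)=\sum_j\omega(t+j)U_j(V)$ for the integers $t$ with $|t-t_0|\le E$. It outputs a $t$ minimizing $|Z(t)-\tilde Y|$.

**Fig. 1.** Removing the noise from a private protocol.

The view $V$ is consistent with $x$, so by (1), $P_2$ can compute every $U_j(V)$ without knowing $x$.

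*Rounding.* The number $Y/(\pi(\rho)E^2)$ lies in $[0,49]$. Round it to zero if it is below $\delta2^{-c}$, and otherwise down to a power of $1+\delta$. This takes $O(\log(c/\delta))$ bits and gives
$$|\tilde Y-Y|\le\delta Y+\delta2^{-c}\pi(\rho)E^2.$$
Let $e(V)=|\tilde Y-Z(f)|$. Privacy gives $\sum_V|S_z(V)-U_{z-f}(V)|\le2\delta$ on the support of $\omega$. There are at most $2^c$ transcripts for each $\rho$. Summing over views consistent with $x$,
$$\sum_Ve(V)\le(98+49+1)\,\delta E^2=148\,\delta E^2.\tag{2}$$

*Slope.* Put
$$L(V)=\sum_{z\in I}U_{z-f}(V),\qquad H(V)=\sum_{M+5E<z\le M+16E}U_{z-f}(V).$$
Let $t=f+d$ with $-2E\le d<2E$. The coefficient of $U_{z-f}(V)$ in $Z(t+1)-Z(t)$ is $\omega(z+d+1)-\omega(z+d)\in\{-1,0,1\}$. It equals $1$ for $z\in I$, and it is negative only for indices occurring in $H$. Hence
$$Z(t+1)-Z(t)\ge L(V)-H(V).\tag{3}$$

*Typical views.* The view in step 1 is within distance $\delta$ of the distribution $L/E$. We bound three events under the latter. Call a view *low* if its output is at most $M+4E$.

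- By accuracy, $V$ fails to be low with probability at most $1/500$.
- Accuracy also gives $\sum_{V\text{ low}}H(V)\le11E/500$. So $V$ is low and has $H>L/2$ with probability at most $22/500$.
- By (2), $e(V)>1480\,\delta E\,L(V)$ with probability at most $1/10$.

For small $\delta$, the view of step 1 avoids all three events and has $L>0$ with probability at least $2/3$. In that case, (3) says that $Z$ has slope at least $L/2$ on $[f-2E,f+2E]$. This interval contains all candidates, and $f$ is one of them. The output $\hat t$ satisfies $|Z(\hat t)-Z(f)|\le2e(V)$, so $|\hat t-f|\le5920\,\delta E$. □

*Proof of Theorem 4.2.* For part 1, let $E_i=\max\{E,\lceil M/2^i\rceil\}$. The protocol has error at most $E_i$, so the lemma applies at every scale. The hint $0$ is valid at scale $E_0$. For small $\delta_0$, the estimate from scale $E_i$ is a valid hint at scale $E_{i+1}$. We stop after using scale $E$, which takes at most $\ell$ steps. At each scale, take the median of $O(\log\ell)$ repetitions so that it fails with probability at most $1/(3\ell)$. No message depends on a hint, so $P_1$ sends them all at once.

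For part 2, $P_1$ sends $O(\log(1/\delta))$ independent sketches to the helper, who also receives $y$. The median estimate has error at most $\delta E$ except with probability $\delta$. The helper adds uniform noise from $\{-E,\dots,E\}$ and returns the result. On two inputs with the same $x$ and $f$, use the same coins. The two medians differ by at most $2\delta E$ except with probability $2\delta$. Such a shift moves the noise distribution by at most $\delta$. □

For a mergeable sketch, the other parties need only send their sketches, and part 2 has the form of the framework of [6].

**Corollary 4.4.** *For every aggregate and all sufficiently small $\delta$, a protocol with relative error $1/20$ and view leakage $\delta$ on 100-balanced inputs costs $\Omega(\min\{n,\delta^{-2}\})$.*

*Proof.* We may assume $\delta\ge n^{-1/2}$. Use the same sets on every day, so that $f$ is one distinct count. Take $E=M=\lfloor n/16\rfloor$. Encode $x,y\in\{0,1\}^m$ as $\{(i,x_i)\}$ and $\{(i,y_i)\}$, with $\lfloor M/(2m)\rfloor$ copies of each item. For $m\le M/2$, the count lies in $[M/4,M]$, and all padded inputs are 100-balanced.

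The two cases of the Gap-Hamming problem give counts differing by $\Omega(M/\sqrt m)$. Theorem 4.2 therefore solves that problem with $O(c+\log(1/\delta))$ bits for some $m=\Theta(\min\{n,\delta^{-2}\})$. It requires $\Omega(m)$ bits, and the logarithmic term is of lower order. □

Standard mergeable sketches [1], or sending the sets, match this bound up to logarithmic factors.

**The secret hash.** Consider the functionality that runs LogLog [10] on the union under a secret random hash and gives $P_1$ the estimate. Its output distribution depends only on the count, and a large constant number of buckets gives relative error $1/20$. By Corollary 4.4, realizing it with statistical error at most $n^{-1/2}$ costs $\Omega(n)$. The linear cost noted in [6] for one implementation is thus unavoidable under statistical security.

## 5 Lower Bounds That Survive Cryptography

From now on the lower bounds assume only small output leakage.

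### 5.1 Short Protocols Have Little High-Frequency Content

**Lemma 5.1.** *Let $x,y\in\{0,1\}^m$ be independent and uniform, and let $w=\sum_i(x_i\vee y_i)$. If $P_1$ outputs a bit $\mathrm{acc}$ in a protocol of cost $c\le m/8$, then for $|\theta|\le\pi$,*
$$\big|\mathbb E[\mathrm{acc}\cdot e^{i\theta w}]\big|\le e^{-m\theta^2/320}.$$

*Proof.* Assume $\theta\ne0$. Let $\beta=\sin^2(\theta/4)\ge\theta^2/20$, $p=2/\beta\ge4$ and $q=p/(p-1)$. For functions of one bit, define $(Ag)(x)=\mathbb E_y[g(y)e^{i\theta(x\vee y)}]$. We claim that $\|A\|_{q\to p}\le e^{-1/(4p)}$.

Scale $g$ so that $|g(0)|=1+t$ and $|g(1)|=1-t$, and let $\psi$ be the phase of $g(1)$ relative to $g(0)$. The two values of $|Ag|^2$ are
$$1-(1-t^2)\sin^2\tfrac{\psi+\theta}{2}\qquad\text{and}\qquad1-(1-t^2)\sin^2\tfrac\psi2.$$
One of $\psi$ and $\psi+\theta$ is at distance at least $|\theta|/2$ from $2\pi\mathbb Z$, so one of the squared sines is at least $\beta$. Therefore
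$$\|Ag\|_p^p\le\frac{1+e^{-(1-t^2)}}2\le1-\frac{1-t^2}4\le e^{-(1-t^2)/4}.$$
By Fact 3.3, $\|g\|_q\ge\sqrt{1+t^2/p}\ge e^{t^2/(4p)}$. The claim follows.

Fix all randomness. The accepted inputs form at most $2^c$ disjoint rectangles. By tensorization and Hölder's inequality, a rectangle of measure $\mu$ contributes at most $e^{-m/(4p)}\mu^{1/q}$. By concavity, the sum is at most
$$e^{-m/(4p)}2^{c/p}\le e^{-m/(8p)}=e^{-m\beta/16}.$$
Averaging over the randomness completes the proof. □

### 5.2 Encoding Bits as Sets

Fix positive integer weights $\lambda_i$ with sum $M$. For each $i$, reserve three groups of $\lambda_i$ items. $P_1$ takes the first group if $x_i=0$ and the second otherwise. $P_2$ takes the first if $y_i=0$ and the third otherwise. Given $v\ge M$, $P_2$ also takes $v-M$ fresh items. The union has size
$$v+\sum_i\lambda_i(x_i\vee y_i).$$
We do this for each day, and permute each day's universe with independent shared coins. The input of $P_1$ then consists of $k$ uniformly random $M$-sets, whatever the bits and paddings are.

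Fix a threshold $T$ and let $\mathrm{acc}=\mathbf 1[\mathrm{out}\ge T]$. For each such input of $P_1$ and each attainable value $t$, fix one valid completion with statistic $t$. Let $\varphi(t)$ be the acceptance probability on that completion, averaged over the input of $P_1$. Output leakage $\delta$ gives
$$\big|\Pr[\mathrm{acc}=1\mid\text{bits, paddings}]-\varphi(f)\big|\le\delta.\tag{4}$$
If the protocol approximates $f$ within a factor of two, then
$$\varphi(t)\le\tfrac13\ \text{ for }t<T/2,\qquad\varphi(t)\ge\tfrac23\ \text{ for }t\ge2T.\tag{5}$$

### 5.3 The Peak of Two Counts

**Theorem 5.2.** *For all sufficiently large $n$ and sufficiently small $\delta>0$, a protocol that approximates $\max\{u_1,u_2\}$ within a factor of two on 100-balanced inputs, with output leakage $\delta$, costs*
$$\Omega\big(\min\{n,\ (\delta\log(1/\delta))^{-2}\}\big).$$

The proof is in Appendix A. By (4) and (5), the acceptance probability has a crease along $u_1=u_2$. A crease has slowly decaying Fourier coefficients, which Lemma 5.1 forbids unless they are hidden in the error $\delta$.

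## 6 General Aggregates

**Theorem 6.1.** *Let $F$ be an aggregate of smoothness $s$. Fix $0<a<1$, and put $\delta=n^{-a}$ and $b^*=\min\{1,2a/s\}$.*

1. *For every $0<b<b^*$ there is an $R$ such that every family of factor-two protocols for $R$-balanced inputs with output leakage $\delta$ costs more than $n^b$ for infinitely many $n$.*
2. *Assume compact FHE [12] and OT, secure against polynomial-size circuits. Fix $b>b^*$, $R$, $\alpha>0$ and the number of parties. For large $n$ there is a polynomial-size protocol for $R$-balanced inputs with relative error $\alpha$ and total communication $O(n^b)$. The view of any semi-honest coalition can be simulated from its inputs and $f$, with computational advantage at most $\delta/2$.*

Part 1 is proved in Appendix B. Lemma 5.1 makes $\varphi\circ F$ close to a polynomial on small cubes. The function $\varphi$ is unknown and changes with $n$, but homogeneity lets us read it off the diagonal and invert it. This bounds the high-order differences of $F$. The rest of this section proves part 2.

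**A coin with small bias.** The estimator uses the following lemma.

**Lemma 6.2.** *Let $\sigma>0$ be a noninteger, $r=\lfloor\sigma\rfloor$, and let $G\in C^\sigma(\mathbb R^k)$ have compact support. From $(r+1)m$ independent samples of each of $\mathrm{Bernoulli}(q_1),\dots,\mathrm{Bernoulli}(q_k)$, one can produce a bit with mean $G(q)+O(m^{-\sigma/2})$, uniformly over $q$ with $G(q)\in[1/3,2/3]$.*

*Proof.* Split the samples into batches with empirical means $q^{(0)},\dots,q^{(r)}$, and set
$$\hat G=\sum_{i=0}^r\frac1{i!}D^iG(q^{(0)})\big[q^{(1)}-q^{(0)},\dots,q^{(i)}-q^{(0)}\big].$$
Given $q^{(0)}$, the mean of $\hat G$ is the Taylor polynomial of $G$ at $q^{(0)}$, evaluated at $q$. The bias is therefore $O(\mathbb E|q-q^{(0)}|^\sigma)=O(m^{-\sigma/2})$.

The variable $\hat G$ is bounded, and it lies in $[0,1]$ when all batch means are within a small constant of $q$. By Hoeffding's inequality, clipping it to $[0,1]$ changes its mean by $O(e^{-\Omega(m)})$. Output a bit whose mean is the clipped value. □

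**Parameters.** Suppose first that $b^*<1$. Choose a noninteger $\sigma<s$ with $2a/\sigma<b$. Let $\bar n\in[n,2n)$ be a power of two, and put $\nu=-1/\ln(1-1/\bar n)$. If items are marked independently with probability $1/\bar n$, then day $j$ has no marked item with probability $q_j=e^{-u_j/\nu}$.

Let $F_{\max}$ be the maximum of $F$ on the box $[1/(2R),2]^k$, which contains $u/\nu$. Using a smooth cutoff, choose $G$ as in Lemma 6.2 with
$$G(q)=\frac13+\frac{F(-\ln q_1,\dots,-\ln q_k)}{3F_{\max}}$$
whenever the argument of $F$ lies in that box. By homogeneity, $G(q)=1/3+F(u)/(3\nu F_{\max})$. Let $J$ be a large constant, and let $m$ be a sufficiently large constant times $\delta^{-2/\sigma}$. The protocol is in Figure 2.

> 1. An MPC generates FHE keys and a key for a pseudorandom function $h$ with range $\{0,\dots,\bar n-1\}$. It publishes the public key and an encryption of the key of $h$. The decryption key stays secret-shared.
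> 2. For each day $j$ and each $i\le J(r+1)m$, each party homomorphically computes the bit "none of my items $z$ for day $j$ has $h(j,i,z)=0$."
> 3. An MPC takes these ciphertexts as private inputs, decrypts them and merges the bits by AND. It publishes fresh encryptions of the merged bits and of random coins.
> 4. $P_1$ homomorphically applies Lemma 6.2 to $J$ disjoint groups of samples.
> 5. An MPC decrypts the average $\bar g$ of the $J$ resulting bits. The output is $3\nu F_{\max}(\bar g-1/3)$.

**Fig. 2.** Private approximation of a smooth aggregate.

**Efficiency.** Step 4 can store the derivatives of $G$ at the $(m+1)^k$ possible values of $q^{(0)}$. Using $O(\log n)$ bits of precision adds bias $O(1/n)$. This gives a polynomial-size circuit, which is evaluated locally. With generic MPC [13] and security parameter $\lambda$, the communication is $m\cdot\mathrm{poly}(\lambda,\log n)$. This is $O(n^b)$ when $\lambda$ is a small power of $n$.

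**Privacy.** Replace the MPCs by ideal functionalities. A coalition of all but at least one party sees random shares, the public key, fresh ciphertexts and $\bar g$. By correctness of the FHE scheme, $\bar g$ can be computed from the plaintexts without the decryption key. Semantic security therefore lets us replace the published ciphertexts with encryptions of zeros. We may then replace $h$ with a random function.

The merged bits are now independent $\mathrm{Bernoulli}(q_j)$ variables. The simulator generates $\bar g$ from $J$ coins with mean $1/3+f/(3\nu F_{\max})$. By Lemma 6.2, its error is $O(J(m^{-\sigma/2}+1/n))$ plus a negligible term. Since $a<1$, this is at most $\delta/2$.

**Accuracy.** The ratio $F(u)/\nu$ is bounded below by a positive constant, so $J=O_{F,R}(\alpha^{-2})$ gives relative error $\alpha$.

If $b^*=1$, the MPC instead computes the counts exactly with a sorting circuit of size $\tilde O(n)$, and step 4 looks up $f$. This proves part 2. □

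## 7 Conclusion and Future Work

For paddable statistics, a statistically private approximation always contains a sketch that is about $1/\delta$ times more accurate. For fixed aggregates of balanced counts, cryptography divides the leakage exponent by the smoothness of the aggregate. It gives a polynomial saving over $\delta^{-2}$ exactly when that smoothness exceeds one.

Three questions are left open: the logarithmic gap for the peak, aggregates of a growing number of counts, and the weakest assumption under which Corollary 4.4 can be circumvented.

## A Proof of Theorem 5.2

Let $c$ be the cost, $B=\lfloor n/16\rfloor$ and $m=\max\{m_0,8c\}$, where $m_0$ is a large constant. If $m>B$, then $c=\Omega(n)$, so assume $m\le B$.

Encode $m$ pairs of uniform bits per day, all with weight $\lambda=\lfloor B/m\rfloor$. Use the same padding $v=B+J_1+J_2$ on both days, where $J_1$ and $J_2$ are independent and uniform in $\{0,\dots,13B-1\}$ and $\{0,\dots,B-1\}$. The counts are $v+\lambda w_1$ and $v+\lambda w_2$, with $w_1,w_2$ independent $\mathrm{Bin}(m,3/4)$. They lie in $[B,16B]$. Take $T=7B$.

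**Linearizing $\varphi$.** Let $\Phi(t)=\mathbb E\,\varphi(t+J_1+J_2)$. For $B\le t<2B$, (5) gives
$$\Phi(t+1)-\Phi(t)=\frac{\mathbb E[\varphi(t+J_2+13B)-\varphi(t+J_2)]}{13B}\in\Big[\frac1{39B},\frac1{13B}\Big].$$
Averaging over $J_2$ shows that the second differences of $\Phi$ are $O(B^{-2})$. Put $w^*=\max\{w_1,w_2\}$ and expand about $\lfloor3m/4\rfloor$:
$$\Phi(B+\lambda w^*)=c_0+c_1w^*+O\big((w^*-\lfloor3m/4\rfloor)^2/m^2\big).\tag{6}$$
Here $c_0=O(1)$ and $c_1=\Theta(1/m)$. The remainder has mean absolute value $O(1/m)$.

**Testing one frequency.** Let $d=w_1-w_2$ and $\theta=\sqrt{320\ln m/m}$. Fix the second day's bits and apply Lemma 5.1. Together with (4), this gives
$$\big|\mathbb E[\Phi(B+\lambda w^*)\cos\theta d]\big|\le\delta+1/m.\tag{7}$$
The characteristic function of $d$ is
$$\chi(\xi)=\big(1-\tfrac34\sin^2(\xi/2)\big)^m\ge0.$$
On $[\theta/2,3\theta/2]$ we have $\chi\le m^{-12}$ and $|\chi''|=O(m^{-10})$.

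Write $w^*=(w_1+w_2)/2+|d|/2$. By independence, $|\mathbb E[w_je^{i\theta d}]|\le m\sqrt{\chi(\theta)}\le m^{-5}$. Thus (6) and (7) imply
$$\big|\mathbb E[\,|d|\cos\theta d\,]\big|=O(m\delta+1).\tag{8}$$

**The crease.** For integer $d$, Fejér's identity reads $|d|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos\xi d}{1-\cos\xi}\,d\xi$. Hence
$$\mathbb E[\,|d|\cos\theta d\,]=\frac1{2\pi}\int_{-\pi}^\pi\frac{\chi(\theta)-\frac12\chi(\theta+\xi)-\frac12\chi(\theta-\xi)}{1-\cos\xi}\,d\xi.$$
For $|\xi|\le\theta/2$, the integrand is $O(m^{-10})$ by the bound on $\chi''$. Elsewhere the term $\chi(\theta)$ contributes $O(m^{-11})$, and the other two terms are nonpositive. On $|\xi-\theta|\le m^{-1/2}$ we have $\chi(\theta-\xi)\ge13/16$ and $1-\cos\xi=O(\theta^2)$. The integral is therefore at most $-\Omega(\sqrt m/\ln m)$.

Comparing with (8) gives $\delta=\Omega(1/(\sqrt m\ln m))$. For small $\delta$ this forces $m=8c$ and $c=\Omega((\delta\log(1/\delta))^{-2})$. □

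## B Proof of Theorem 6.1, Part 1

### B.1 Local Polynomial Approximation

Let $\mathcal B=[2n/R,n/2]^k\cap\mathbb Z^k$, and write $f(u)=\lfloor F(u)\rfloor$.

**Lemma B.1.** *Fix $k$, $R>4$, $0<b<1$ and $0<\gamma<1/2$. There is an $r$ such that the following holds for large $n$. Consider a protocol for $R$-balanced inputs with cost at most $n^b$ and output leakage $\delta$, and any threshold $T$. For suitable weights in Section 5.2, every cube of side at most $n^{1-b/2-\gamma}$ has a polynomial $P$ of degree less than $r$ with*
$$|P(u)-\varphi(f(u))|\le\delta+2/n$$
*at all points $u\in\mathcal B$ of the cube.*

*Proof.* Let $m=8\lceil n^b\rceil$. For each day use $m$ pairs of uniform bits with each of the weights $1,2,\dots,2^L$. Take $L$ maximal subject to the total weight $M$ being at most $n/R$. Then $2^L=\Theta(n/m)$. Let $W\in[0,M]^k$ be the vector of weighted sums.

For each padding $v\in\mathcal V=[n/R,n/2]^k\cap\mathbb Z^k$, the counts $v+W$ are $R$-balanced. Define
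$$g(u)=\sum_{v\in\mathcal V}\Pr[v+W=u\text{ and the run with padding }v\text{ accepts}].$$
If $u\in\mathcal B$, then $u-W$ always lies in $\mathcal V$, so $\sum_v\Pr[v+W=u]=1$. By (4), $|g(u)-\varphi(f(u))|\le\delta$ on $\mathcal B$.

Let $\hat g(\xi)=\sum_ug(u)e^{i\xi\cdot u}$ for $\xi\in[-\pi,\pi]^k$. Always $|\hat g|\le n^k$. Put $\xi_0=n^{b/2+\gamma/2-1}$, and suppose that $|\xi_j|>\xi_0$ for some $j$. Choose the largest $l\le L$ with $2^l|\xi_j|\le\pi$. Then $\theta=2^l\xi_j$ satisfies $|\theta|\ge\min\{\pi/2,2^L\xi_0\}$, so $m\theta^2=n^{\Omega(1)}$.

Fix all bits except those of weight $2^l$ on day $j$, and apply Lemma 5.1 for each $v$. This gives $|\hat g(\xi)|\le n^k\exp(-n^{\Omega(1)})\le1/n$. Hence the real function
$$\tilde g(u)=(2\pi)^{-k}\int_{[-\xi_0,\xi_0]^k}\hat g(\xi)e^{-i\xi\cdot u}\,d\xi\qquad(u\in\mathbb R^k)$$
is within $1/n$ of $g$ on $\mathbb Z^k$. Its derivatives of order $r$ are at most $n^k\xi_0^r$. On the given cube, its Taylor remainder of order $r$ is $O(n^{k-\gamma r/2})$, which is at most $1/n$ for a large constant $r$. □

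### B.2 Recovering the Smoothness of $F$

Since $b<2a/s$, we can choose a noninteger $\sigma$ with $s<\sigma<2a/b$. Choose a closed cube $K\subset(0,\infty)^k$ in whose interior $F$ is not locally $C^\sigma$. Choose $\gamma>0$ so that
$$\sigma':=\frac a{b/2+3\gamma}>\sigma.$$
Finally choose $\kappa>0$ and $R$ so that $tz/F(z)\in[3/R,1/3]^k$ for all $t\in[\kappa,6\kappa]$ and all $z\in K\cup\{(1,\dots,1)\}$.

Suppose that protocols of cost at most $n^b$ exist for all large $n$. Apply Lemma B.1 with $T=2.2\kappa n$. Put
$$h=\lfloor n^{1-b/2-2\gamma}\rfloor,\qquad\eta=\delta n/h.$$
Since $\sigma'>1$, we have $\eta\to0$. Since $a<1$, we have $1/h\le\eta$.

All implied constants below are independent of $n$ and of $z\in K$. We use that a polynomial of bounded degree which is bounded on a sufficiently fine grid in a fixed cube has bounded coefficients.

**Inverting $\varphi$ on the diagonal.** Walk from $\lceil\kappa n\rceil$ in steps of $h$ until reaching $5\kappa n$. By (5), $\varphi$ rises by at least $1/3$ along the way. So some integer $t^*\in[\kappa n,5\kappa n]$ satisfies
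$$A:=\max_{0\le i\le h}|\varphi(t^*+i)-\varphi(t^*)|=\Omega(h/n).$$
For integer $t$ we have $f(t,\dots,t)=t$. Restricting the polynomial of Lemma B.1 to the diagonal and rescaling gives a univariate $Q$ of degree less than $r$ with
$$Q(i/h)=\frac{\varphi(t^*+i)-\varphi(t^*)}A+O(\eta)\qquad(i=0,\dots,h).\tag{9}$$
Thus $Q$ has bounded coefficients and varies by at least $1/2$ on $[0,1]$. It follows that $|Q'|\ge1/4$ on an interval $I\subset[0,1]$ of length $\Omega(1)$. The inverse of $Q$ on $I$ has bounded derivatives of each fixed order.

**Moving off the diagonal.** Let $x_0$ be the midpoint of $I$, and fix $z\in K$. Put $\mu=(t^*+hx_0)/F(z)=\Theta(n)$. For $y\in[-1,1]^k$ define
$$G(y)=\frac{F(\mu z+\epsilon hy)-t^*}h.$$
By homogeneity, $G(0)=x_0$ and $G$ is $O(\epsilon)$-Lipschitz. Choose the constant $\epsilon>0$ so that $G$ takes values in the middle half of $I$. Since $h=o(n)$, all integer points of the cube $\mu z+\epsilon h[-1,1]^k$ lie in $\mathcal B$.

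Apply Lemma B.1 to this cube, subtract $\varphi(t^*)$ and divide by $A$. Call the resulting polynomial $P(y)$. At an integer point, $f=t^*+i$ with $|i/h-G(y)|\le1/h$. By (9),
$$P(y)=Q(G(y))+O(\eta)\tag{10}$$
on a grid of spacing $O(1/h)$. Hence $P$ has bounded coefficients. Both $P$ and $Q\circ G$ are then $O(1)$-Lipschitz, so (10) holds on all of $[-1,1]^k$.

For large $n$, it follows that $P$ takes values in $Q(I)$ and that
$$G=Q^{-1}\circ P+O(\eta),$$
where $Q^{-1}\circ P$ has bounded derivatives of each fixed order.

**Bounding differences.** Fix an integer $\ell\ge1/\gamma$, so that $\ell>\sigma'$. For $\ell\mu|v|\le\epsilon h$, homogeneity gives
$$|\Delta_v^\ell F(z)|=\frac h\mu\,\big|\Delta^\ell_{\mu v/(\epsilon h)}G(0)\big|=O\big(\delta+(n|v|/h)^\ell\big).$$
Given a small $v\ne0$, take $n=\lfloor|v|^{-1/(b/2+3\gamma)}\rfloor$. Then $n|v|/h=O(n^{-\gamma})$, so the bound applies and yields
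$$|\Delta_v^\ell F(z)|=O(n^{-a})=O(|v|^{\sigma'})$$
uniformly in $z\in K$. By Fact 3.4, $F$ is locally $C^\sigma$ in the interior of $K$. This contradicts the choice of $K$. □
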